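# Distributed Continual Learning without Forgetting: The Only Stable Update and Its Communication Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continual linear regression, where tasks arrive one at a time and the learner fits each task starting from its previous estimate. Gradient descent does not forget in this setting: if finitely many compatible tasks are repeated, the error on all of them vanishes. A network that splits the features over its nodes can fit a task with one round of CoCoA, and we ask whether this, or any other cheap update, has the same property. We study all rules that fit the current task, act on its residual, and do not depend on the unit of the outputs. Neither linearity nor continuity is assumed. We prove that the only such rules that never forget are orthogonal projections in one fixed metric. Every other rule stalls or diverges exponentially on some repeated list of tasks, and this holds within any connected open class of data. We then determine the cost of not forgetting. With $n$ samples per task, the best deterministic protocol with smooth messages exchanges $n^2/2+O(n)$ real numbers per node and task, although $O(n)$ numbers suffice to fit a task. Finally, we give a randomized modification of CoCoA that fits every task, never forgets, and needs only a constant expected number of rounds on well-conditioned data.

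## I. Introduction

A continual learner receives a sequence of tasks and has access to one of them at a time. It should solve the current task while retaining what it learned from the earlier ones. The loss of this earlier knowledge is known as *forgetting* [1].

Linear regression is the basic model for the theory of forgetting. When each task is fitted by gradient descent, the new estimate is the orthogonal projection of the old one onto the solutions of the task. Evron et al. [2] showed that forgetting then vanishes under cyclic and random orders, for arbitrary jointly solvable data. The rates have since been improved for cyclic orders [3] and for random orders [4]–[6]. These results concern the orthogonal projection and its gradient-step variants. They do not say which other ways of fitting a task are safe.

This question becomes pressing in distributed learning. When the features are split over a network, the orthogonal projection depends on the data of all nodes jointly. The algorithm CoCoA [7] avoids this coupling by letting each node solve a local problem. If the local models are overparameterized, it fits a task in a single round. Hellkvist, Özçelikkale and Ahlén [8], [9] studied CoCoA as a continual learner. For independent isotropic Gaussian regressors they derived its exact generalization error, and found dimensions for which this error vanishes and others for which it diverges. They left open the behavior under general regressors, other communication schemes and other distributed algorithms. Decentralized continual learning with data split across agents is studied in [10].

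We address these questions together, by characterizing all rules that do not forget and then determining their cost. **The contributions of this paper are the following:**

- We prove that a rule which fits each task, acts on the residual and is scale equivariant avoids forgetting if and only if it is an orthogonal projection in a fixed metric (Theorem 1). The result applies to centralized and distributed learners alike.
- We show that such a rule, computed with smooth messages, requires at least $n(n-3)/2$ real numbers to be exchanged at every node. Sending the local Gram matrices costs $n(n+3)/2$ (Theorem 2).
- We show that CoCoA diverges on two tasks that differ only in the gains of the nodes (Proposition 1).
- We give a randomized repair of CoCoA with a distribution-free guarantee, whose expected number of rounds does not depend on $n$ (Theorem 3).

Theorem 1 is related to the Blaschke–Kakutani theorem, by which a norm in dimension at least three is Euclidean if every hyperplane is the range of a contractive linear projection [11]. A local version appears in [12]. Here no norm is given and the maps may be nonlinear, and we give a self-contained proof. Csiszár [13] singled out least squares by axioms on the selection rule, whereas we derive it from the long-run behavior of the learner. Sufficient conditions for the convergence of oblique projections on a given linear system are found in [14].

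Known lower bounds for continual learning include bounds on memory [15]. Communication lower bounds for optimization, such as [16], [17], concern a single problem that is itself hard to solve. In our setting each task is easy, and the whole cost comes from not forgetting. We use the smooth-message model of Abelson [18]. Luo and Tsitsiklis [19] proved an $\Omega(n^2)$ bound for computing an entry of the inverse of a sum of two matrices, for an algebraically restricted class of protocols. They noted that Abelson's method gives only $\Omega(n)$. Our Lemma 1 treats the solution of a linear system, for all smooth protocols and with the sharp leading constant.

Section II formulates the problem and Section III states the results. Section IV evaluates them in examples, and Sections V and VI discuss their scope. The longer proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A^+$ for the pseudoinverse. A quadratic form and its bilinear form are written $Q(v)$ and $Q(v,v')$. The space of linear maps on $V$ is $\mathrm{End}(V)$.

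## II. Problem Statement

### A. Definition of a Task

Task $t$ consists of a regressor matrix $A_t\in\mathbb R^{n\times p}$ and outputs
$$y_t=A_tw^*,$$
where $p\ge n+2$. There is no noise and all tasks share the unknown $w^*$, so forgetting cannot be blamed on conflicting tasks.

The regressors belong to a *task class* $\mathcal A$, which is any nonempty, open, connected set of matrices of rank $n$. It may, for example, be an arbitrarily small ball around one well-conditioned matrix. No probability distribution is assumed.

### B. Continual Learning Problem

The learner starts from $w_0=0$, keeps only its current estimate, and computes
$$w_t=w_{t-1}+f(A_t,\;y_t-A_tw_{t-1}).$$

**Definition 1.** A *rule* is a map $f:\mathcal A\times\mathbb R^n\to\mathbb R^p$ such that
$$Af(A,r)=r,\qquad f(A,\lambda r)=\lambda f(A,r)\quad\text{for all }\lambda\in\mathbb R. \tag{1}$$

The first condition says that the current task is fitted. The second says that the unit and sign of the outputs do not matter. Examples are conjugate gradients, coordinate descent, and gradient descent with a preconditioner computed from the current task, each run to convergence. The correction of smallest $\ell_q$-norm, $1<q<\infty$, is another example.

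### C. Performance Metrics

A *list* is a finite sequence $A_1,\dots,A_T\in\mathcal A$, presented cyclically. The forgetting after $j$ passes is
$$F_j=\frac1T\sum_{t=1}^T\|A_tw_{jT}-y_t\|^2 .$$

**Definition 2.** A rule

- is *non-forgetting* if $F_j\to0$ for every list and every $w^*$;
- *stalls* if, for some list and some $w^*$ that is its unique joint solution, all estimates lie in a linear subspace that does not contain $w^*$;
- *diverges* if $\limsup_j F_j^{1/j}>1$ for some list and some $w^*$.

When a rule stalls, $F_j$ is bounded away from zero. Both failures carry over to $\|w_{jT}-w^*\|^2$, the generalization error for isotropic test regressors.

### D. Distributed Continual Learning with CoCoA

There are $K\ge2$ nodes and a central unit. Node $k$ holds a block $A_{[k]}\in\mathbb R^{n\times p_k}$ of $A=[A_{[1]}\cdots A_{[K]}]$ and the corresponding block of the estimate. In one *round*, each node sends and receives one vector in $\mathbb R^n$. One round makes the residual $r$ known to all nodes.

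If every block has full row rank, CoCoA converges in this round [8], [9], and its update is
$$f(A,r)=\bar Ar,\qquad \bar A=\frac1K\begin{bmatrix}A_{[1]}^+\\ \vdots\\ A_{[K]}^+\end{bmatrix}. \tag{2}$$

In a general *protocol*, all parties are given $r$ for free and then exchange real numbers. Each message is a function of the sender's data and the messages it has received. At the end, node $k$ outputs its block of $f(A,r)$. The *cost at node $k$* is the number of reals that it sends or receives. Local computation is unrestricted.

Some regularity is necessary, since one real number can encode a whole matrix. We call a protocol *regular* if, for some $r\neq0$ and on some nonempty open subset of $\mathcal A$, the order of communication is fixed and every message is a $C^1$ function of $A$. Every finite protocol built from arithmetic operations, roots and comparisons is regular, because a semialgebraic function is smooth outside a set of lower dimension.

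### E. A Benchmark: Projection Rules

For a fixed symmetric positive definite $M\in\mathbb R^{p\times p}$, the *projection rule* is
$$f_M(A,r)=MA^\top(AMA^\top)^{-1}r. \tag{3}$$
It is the limit of gradient descent with the preconditioner $M$, and $M=I$ gives the learner of [2].

Projection rules are non-forgetting. Indeed, in the norm defined by $M^{-1}$, each update lowers the squared error by its own squared length, so the updates tend to zero. Every task of a list was fitted within the last $T$ updates, and hence $F_j\to0$.

## III. Forgetting and Communication

### A. Preliminaries

We first show that good conditioning does not protect CoCoA.

**Proposition 1.** *Let all blocks of $A$ have full row rank, and let $A'=[\gamma_1A_{[1]}\cdots\gamma_KA_{[K]}]$ with positive gains that are not all equal. Train the rule (2) on these two tasks in any order that starts with $A$. For every $w^*$ outside a proper subspace, the residual of $A'$ after fitting $A$ is nonzero. Each return from $A'$ to $A$ multiplies it by*
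$$\Big(\frac1K\sum_k\gamma_k\Big)\Big(\frac1K\sum_k\frac1{\gamma_k}\Big)>1 .$$

*Proof:* Denote the two factors by $g$ and $g'$. Then $A'\bar A=gI$ and $A\bar A'=g'I$. Suppose the error $v=w-w^*$ satisfies $Av=0$ and $A'v=s$. After fitting $A'$ we have $Av=-g's$ and $A'v=0$. After fitting $A$ again we have $A'v=gg's$. Repeating a task changes nothing, and $gg'>1$ by the Cauchy–Schwarz inequality.

The first value of $s$ is linear in $w^*$. It vanishes identically only if $\ker A\subset\ker A'$, that is, if $A'=SA$ for some $S$. This would give $S=\gamma_kI$ for every $k$, which is excluded. ∎

The gains can be arbitrarily close to one, so CoCoA diverges on every task class on which (2) applies. This does not conflict with the positive results of [9], which average over independent Gaussian tasks.

### B. Rules That Do Not Forget

Our main result shows that this failure is not particular to CoCoA.

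**Theorem 1.** *Let $p\ge n+2$ and let $f$ be a rule on any task class $\mathcal A$. If $f$ neither stalls nor diverges, then there is a positive definite $M$ such that*
$$f(A,r)=MA^\top(AMA^\top)^{-1}r\qquad\text{for all }A\in\mathcal A,\ r\in\mathbb R^n .$$
*Consequently, a rule is non-forgetting if and only if it is a projection rule.*

*Proof:* See Appendix B.

**Remark 1.** Any rule that is nonlinear in the residual therefore forgets. So does any rule whose update changes when the equations of a task are recombined within the class. Adapting the preconditioner to the task is safe only if the resulting updates are those of one fixed preconditioner.

A *randomized rule* draws a rule independently for each task. We assume that $\mathbb E\|f(A,r)\|<\infty$ for all $A$ and $r$.

**Corollary 1.** *If a randomized rule satisfies $\mathbb EF_j\to0$ for every list and every $w^*$, then $\mathbb Ef(A,r)=f_M(A,r)$ for a fixed positive definite $M$.*

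*Proof:* See Appendix C.

### C. The Communication Cost of Not Forgetting

By Theorem 1, a deterministic network must solve the coupled linear system in (3). The next lemma gives the cost of doing so for two parties.

**Lemma 1.** *Fix $r\ne0$. Two parties hold symmetric $n\times n$ matrices $G_1\in\Omega_1$ and $G_2\in\Omega_2$, where $\Omega_1,\Omega_2$ are nonempty open sets on which $G_1+G_2$ is invertible. They exchange $L$ real numbers in a fixed order. Each message is a function of the sender's matrix and the earlier messages, and is $C^1$ as a function of $(G_1,G_2)$. If the messages determine $\alpha=(G_1+G_2)^{-1}r$, then*
$$L\ge n(n+1)/2 .$$

*Proof:* See Appendix D.

A proposed solution can be verified with $O(n)$ messages, so the bound cannot be read off the final state of the protocol. The proof follows all of its intermediate states.

**Theorem 2.** *Let $p_k\ge2n$ for all $k$, and let $\mathcal A$ be any task class. Every regular protocol that computes a non-forgetting rule has cost at least*
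$$n(n-3)/2$$
*at every node. There is a regular protocol that computes a non-forgetting rule with cost $n(n+3)/2$ at every node.*

*Proof:* See Appendix E.

**Remark 2.** A round moves $2n$ numbers per node. Fitting a task thus takes one round, whereas fitting it without forgetting takes at least $(n-3)/4$ further rounds. This holds even when all local blocks are almost perfectly conditioned. No choice of local solver, aggregation or acceleration can change it within the class of rules (1).

### D. A Randomized Modification of CoCoA

Corollary 1 suggests a way around Theorem 2, since only the mean update has to be a projection. For $\kappa>1$, let
$$\mathcal A_\kappa=\Big\{A:\ \|A\|<1,\ \ A_{[k]}A_{[k]}^\top\succ\tfrac1{\kappa K}I\ \text{ for all }k\Big\}.$$
For $p_k>n$ this is a task class. The Gram matrices of the blocks range over a convex set, and the blocks with given Gram matrices form a connected set.

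The spectrum of $G=AA^\top$ lies in $[1/\kappa,1]$, and a product with $G=\sum_kA_{[k]}A_{[k]}^\top$ takes one round. Chebyshev approximation gives a polynomial $\varphi$ of degree $O(\sqrt\kappa)$ with $|1-\lambda\varphi(\lambda)|\le1/2$ on $[1/\kappa,1]$. Put $R=I-G\varphi(G)$ and $J=\lceil\log_2(8\sqrt\kappa)\rceil$.

**Algorithm 1** (one task, with residual $r$)

1. Draw $\nu\in\{0,1,\dots\}$ with $\Pr(\nu=i)=2^{-i-1}$.
2. Compute $\hat\alpha=\varphi(G)\big(\sum_{j<J}R^jr+2^{\nu+1}R^{J+\nu}r\big)$.
3. Compute $\rho=r-G\hat\alpha$.
4. Node $k$ adds $A_{[k]}^\top\hat\alpha+\frac1KA_{[k]}^+\rho$ to its block of the estimate.

Step 2 uses the standard device of randomly truncating a series to remove its bias [20], [21]. Step 4 completes the fit with one CoCoA step.

**Theorem 3.** *On $\mathcal A_\kappa$, Algorithm 1 fits every task exactly and uses $O(\sqrt\kappa\log2\kappa)$ rounds in expectation. For every sequence of tasks, $\mathbb E\|w_t-w^*\|^2$ is nonincreasing. For every list of $T$ tasks,*
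$$\sum_{j\ge1}\mathbb EF_j\le\tfrac53\,T\,\|w^*\|^2 .$$
*In particular, $F_j\to0$ almost surely and in mean.*

*Proof:* See Appendix F.

The same argument gives $T\|w^*\|^2$ for the centralized learner. Neither bound depends on $n$, $p$, $K$ or $\kappa$.

## IV. Numerical Results

The values in this section are evaluations of the formulas above, and no simulation is involved.

For $K=2$ and gains $(1,2)$, the factor in Proposition 1 is $9/8$. The forgetting of CoCoA then grows by about $1.7\times10^{10}$ over 100 passes, whatever the dimensions are.

For $\kappa=3$ we can take $\varphi=3/2$ and $J=4$. Algorithm 1 then uses six products with $G$ on average, and one broadcast of $\rho$. Its expected cost is $13n$. The table compares the costs per node and task.

| $n$ | Deterministic lower bound | Sending the Gram matrix | Algorithm 1 (expected) |
|---|---|---|---|
| 32 | 464 | 560 | 416 |
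| 256 | 32,384 | 33,152 | 3,328 |
| 2048 | 2,094,080 | 2,100,224 | 26,624 |

## V. Discussions

Theorem 2 concerns learners that are deterministic, fit each task, and store only their estimate. Theorem 3 shows that the first restriction is essential. The other two are essential as well. On $\mathcal A_\kappa$, consider the one-round recursion
$$r_t=y_t-A_tu_{t-1},\qquad u_t=u_{t-1}+A_t^\top r_t,\qquad w_t=u_{t-1}+\bar A_tr_t .$$
Each step lowers $\|u_t-w^*\|^2$ by at least $\|r_t\|^2$, so $r_t\to0$ and neither sequence forgets. The estimate $u_t$ needs no extra memory but does not fit the current task. The estimate $w_t$ fits it, at the price of storing $u_t$.

Theorem 1 concerns an unlimited number of passes. The bad list depends on the rule, and a rule close to a projection can only diverge slowly. We do not determine the cost for a fixed horizon or in bits. Apart from Proposition 1, our negative results do not cover random task orders.

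Rules that depend on the estimate other than through the residual, such as mirror descent, lie outside Definition 1. If such a rule fits each task, leaves solutions unchanged and is differentiable at $w^*$, then Theorem 1 applies to its linearization there.

## VI. Conclusions

Among scale-equivariant rules that fit each task from its residual, gradient descent with a fixed preconditioner is the only one that never forgets. In a feature-partitioned network, this makes continual learning harder than learning one task: the deterministic cost per node rises from $O(n)$ to $n^2/2+O(n)$ real numbers. Unbiased randomization or a second copy of the model restores linear cost on well-conditioned data. Finite-horizon versions of these results, and the corresponding characterization for random orders, remain open.

## Appendix

### A. Preliminaries

The first lemma is a standard argument in the theory of matrix semigroups [22]. The second is the stability of the Binet–Legendre inner product [23]. We include the short proofs.

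**Lemma 2.** *Let $\mathcal G\subset\mathrm{End}(V)$ be a semigroup containing $I$, where $V$ is real and finite-dimensional.*

*(a) If $\mathcal G$ has no invariant subspace other than $0$ and $V$, and its span contains a map of rank one, then $\mathcal G$ spans $\mathrm{End}(V)$.*

*(b) If $\mathcal G$ spans $\mathrm{End}(V)$ and all its elements have spectral radius at most one, then $\mathcal G$ is bounded.*

*Proof:* (a) The span is an algebra $\mathfrak A$ containing some $ba^\top\ne0$. The subspace $\mathfrak Ab$ is invariant and nonzero, so it equals $V$. The common kernel of the functionals in $a^\top\mathfrak A$ is invariant and proper, so it is zero. Hence $\mathfrak A$ contains all maps of rank one.

(b) We have $|\mathrm{tr}(SS')|\le\dim V$ for all $S,S'\in\mathcal G$. Let $S'$ range over a basis of $\mathrm{End}(V)$ contained in $\mathcal G$. ∎

For a norm $N$ on $\mathbb R^m$ with unit ball $B$, define
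$$\Sigma_B=\frac1{\mathrm{vol}\,B}\int_Bxx^\top dx,\qquad q_N(x)=x^\top\Sigma_B^{-1}x .$$

**Lemma 3.** *If $\Phi$ is linear and $(1-\eta)N(x)\le N'(\Phi x)\le N(x)$ for all $x$, with $0\le\eta\le1/2$, then*
$$\big|\ln\big(q_{N'}(\Phi x)/q_N(x)\big)\big|\le2(m+2)\eta\qquad(x\neq0).$$

*Proof:* The construction commutes with invertible linear maps, so we may take $\Phi=I$. Then $B\subset B'\subset\varrho B$ with $\varrho=(1-\eta)^{-1}$. Comparing integrals and volumes gives $\varrho^{-m}\Sigma_B\preceq\Sigma_{B'}\preceq\varrho^{m+2}\Sigma_B$. Finally, $\ln\varrho\le2\eta$. ∎

**Lemma 4.** *Let $0<m<p$. If two positive definite matrices $Q,Q'$ define the same orthogonal complement for every $X$ in a nonempty open set of $m$-dimensional subspaces of $\mathbb R^p$, then they are proportional.*

*Proof:* The map $\Lambda=Q^{-1}Q'$ leaves every such $X$ invariant. The union of these subspaces has nonempty interior. If $\Lambda$ is not scalar, some $X$ therefore contains a nonzero vector $v$ that is not an eigenvector. A small perturbation of $X$ then contains $v$ but not $\Lambda v$, a contradiction. ∎

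### B. Proof of Theorem 1

Assume that $f$ neither stalls nor diverges, and put $m=p-n\ge2$. The kernels of the matrices in $\mathcal A$ form an open connected set $\mathcal U$ of $m$-dimensional subspaces. For each $X\in\mathcal U$, select one $A_X\in\mathcal A$ with kernel $X$. This task maps the error $v=w-w^*$ to
$$P_X(v)=v-f(A_X,A_Xv).$$
The initial error $-w^*$ can be any vector.

By (1), $P_X$ takes values in $X$, is homogeneous, and satisfies $P_X(v+v')=P_X(v)+v'$ for $v'\in X$. Therefore:

> On every $(m+1)$-dimensional subspace $W\supset X$, the map $P_X$ is a linear projection onto $X$.

We only apply $P_X$ on such subspaces. This is why no regularity of $f$ is needed.

**Step 1: No pass expands.** Suppose that one pass through a list maps a subspace into itself linearly. Let $v$ be a complex eigenvector whose eigenvalue satisfies $|\lambda|>1$. If $A_tv=0$ for all $t$, no update moves $\mathrm{Re}\,v$ or $\mathrm{Im}\,v$, which gives $\lambda=1$. So some $A_tv$ is nonzero.

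For the initial errors $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$, the two values of $F_j$ add up to $|\lambda|^{2j}T^{-1}\sum_t\|A_tv\|^2$. Then $f$ diverges, which is excluded. Hence every such linear map has spectral radius at most one.

**Step 2: Hyperplanes of one subspace.** Let $W$ have dimension $m+1$ and contain a member of $\mathcal U$. The members of $\mathcal U$ inside $W$ form an open set of hyperplanes of $W$. Let $\mathcal V$ be any nonempty open subset of it. We claim that the maps $P_X|_W$, $X\in\mathcal V$, have no common invariant subspace $E$ with $0\ne E\ne W$.

Suppose that they do. Choose $X_1,\dots,X_{m+1}\in\mathcal V$ with trivial intersection, none of which contains $E$. On $W$, the map $I-P_{X_i}$ has rank one and does not vanish on $E$. Its range therefore lies in $E$. For this list and $w^*\in W\setminus E$, all estimates lie in $E$, and $w^*$ is the unique joint solution. So $f$ stalls, which proves the claim.

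Let $\mathcal G_W$ be the semigroup generated by $I$ and all $P_X|_W$ with $X\in\mathcal U$, $X\subset W$. By Step 1 and Lemma 2, it spans $\mathrm{End}(W)$ and is bounded.

**Step 3: Invariant norms.** A *path* is a finite sequence in $\mathcal U$ in which consecutive members span a subspace of dimension at most $m+1$. Composing the maps $P_X$ along a path gives a linear map from its first member to its last. We call this map its *transport*.

Fix $X_0\in\mathcal U$. The transports along closed paths at $X_0$ form a semigroup, with spectral radii at most one by Step 1. For an $(m+1)$-dimensional $W\supset X_0$, this semigroup contains $P_{X_0}S|_{X_0}$ for every $S\in\mathcal G_W$. It therefore spans $\mathrm{End}(X_0)$, and it is bounded by Lemma 2(b).

Choose coordinates with $X_0=\mathbb R^m\times\{0\}$. For $H\in\mathbb R^{n\times m}$, put $X_H=\{(x,Hx):x\in\mathbb R^m\}$, and identify $X_H$ with $\mathbb R^m$ through $x$. Let $\mathcal H$ be an open ball around $0$ such that $X_H\in\mathcal U$ for all $H\in\mathcal H$.

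A *pencil* is a family $H_\theta=H+\theta uz^\top$ in $\mathcal H$, where $u\neq0$, $z\ne0$, and $\theta$ ranges over an open interval. Write $X_\theta$ and $P_\theta$ for the corresponding subspaces and maps. All $X_\theta$ lie in $W=X_H+\mathbb R(0,u)$. Define
$$b_\theta=(0,u)-P_\theta(0,u).$$
Let $c_\theta\in\mathbb R^m$ be the first component of $b_\theta$, and put $\beta_\theta=z^\top c_\theta$. By Step 2, these quantities are bounded along the pencil.

Let $\delta=\theta'-\theta$ and $v=(x,H_\theta x)$. Since $v=(x,H_{\theta'}x)-\delta(z^\top x)(0,u)$, we have
$$P_{\theta'}v=v+\delta\,(z^\top x)\,b_{\theta'} . \tag{4}$$
The transport from $X_\theta$ to $X_{\theta'}$ is thus $\Phi=I+\delta c_{\theta'}z^\top$. It is invertible when $|\delta|$ is small.

Any $H\in\mathcal H$ is joined to $0$ by finitely many segments of pencils. Subdividing them finely gives invertible transports in both directions. Define
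$$N_H(x)=\sup\{\|\Psi x\|:\ \Psi\text{ is a transport from }X_H\text{ to }X_0\}.$$
This is finite, because $\Psi$ composed with a fixed invertible transport from $X_0$ to $X_H$ belongs to the bounded semigroup at $X_0$. It is a norm, because some $\Psi$ is invertible. Since paths can be concatenated, every transport between members of the chart is a contraction for these norms.

**Step 4: Transports are almost isometries.** The round trip from $X_\theta$ to $X_{\theta'}$ and back is
$$S=(I-\delta c_\theta z^\top)(I+\delta c_{\theta'}z^\top)=I-D,$$
where $D$ has rank at most one. Its eigenvalues are $1$ and $\det S=1-\varepsilon$, where
$$\varepsilon=\mathrm{tr}\,D=\delta(\beta_\theta-\beta_{\theta'})+\delta^2\beta_\theta\beta_{\theta'}\ \ge0 . \tag{5}$$
The inequality follows from Step 1.

Take $|\delta|$ so small that $\varepsilon\le1/4$. Since $D^2=\varepsilon D$, we have
$$S^j=I-\sum_{i<j}(1-\varepsilon)^i\,D .$$
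All these powers are contractions for $N_{H_\theta}$. Letting $j\to\infty$ shows that $D$ has operator norm at most $2\varepsilon$. In particular, $S=I$ if $\varepsilon=0$. It follows that
$$(1-2\varepsilon)N_{H_\theta}(x)\le N_{H_\theta}(Sx)\le N_{H_{\theta'}}(\Phi x)\le N_{H_\theta}(x).$$
Write $q_H$ for the quadratic form associated with $N_H$. Lemma 3 gives
$$\big|\ln\big(q_{H_{\theta'}}(\Phi x)/q_{H_\theta}(x)\big)\big|\le4(m+2)\varepsilon . \tag{6}$$

If $z^\top x=0$, then $\Phi x=x$. Divide any closed segment of the pencil into equal steps of length $\delta$. The first term of (5) telescopes, so the values of $\varepsilon$ add up to $O(\delta)$. Summing (6) and letting $\delta\to0$, we obtain
$$q_{H_\theta}(x)\ \text{ is independent of }\theta\text{ whenever }z^\top x=0 . \tag{7}$$

**Step 5: One quadratic form.** Suppose that $Hx=H'x$ with $x\ne0$. Both matrices lie in the convex set $\{H''\in\mathcal H:H''x=Hx\}$. This set is relatively open in an affine space whose directions are spanned by the matrices $uz^\top$ with $z^\top x=0$. Hence $H$ and $H'$ are joined by finitely many segments to which (7) applies, and $q_H(x)=q_{H'}(x)$.

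The formula $Q(x,Hx)=q_H(x)$ therefore defines a function $Q$ on the union of the $X_H$. It is homogeneous of degree two, and its restriction to each $X_H$ is a positive definite quadratic form.

Since $m\ge2$, there are independent vectors $e_1,e_2\in X_0$. For $v$ near $e_1$ and $h$ near $e_2$, some $X_H$ contains both $v$ and $h$. So $Q(v+sh)$ is a polynomial in $s$ of degree at most two.

Choose a basis of $\mathbb R^p$ consisting of vectors near $e_2$. In a small box around $e_1$, the function $Q$ has degree at most two in each coordinate of this basis separately. By Lagrange interpolation it is a polynomial there, and by homogeneity it is a quadratic form.

For small $H$, the subspace $X_H$ meets the box in a nonempty relatively open set. This quadratic form therefore agrees with $Q$ on all of $X_H$. We shrink $\mathcal H$ accordingly, and from now on $Q$ denotes this form on $\mathbb R^p$.

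**Step 6: The updates are orthogonal.** Fix a pencil. By (5), $\beta_{\theta'}-\beta_\theta\le C(\theta'-\theta)$ for $\theta'>\theta$ and some constant $C$. So $\beta_\theta-C\theta$ is nonincreasing, and $\beta$ is continuous outside a countable set.

Let $\theta'$ be a continuity point and let $\theta\to\theta'$. Then $\varepsilon=o(\delta)$. For fixed $x$ and $v=(x,H_\theta x)$, equations (4) and (6) give
$$2\delta\,(z^\top x)\,Q(v,b_{\theta'})+O(\delta^2)=Q(P_{\theta'}v)-Q(v)=o(\delta).$$
Thus $b_{\theta'}$ is $Q$-orthogonal to $(x,H_{\theta'}x)$ whenever $z^\top x\neq0$, and hence to all of $X_{\theta'}$.

Since $Q$ is positive definite on $X_\theta$, the coset $(0,u)+X_\theta$ contains exactly one vector orthogonal to $X_\theta$, and this vector is continuous in $\theta$. So $\beta$ agrees with a continuous function outside a countable set. By monotonicity it agrees with that function everywhere. Every $\theta'$ is therefore a continuity point, and orthogonality holds along the whole pencil.

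Every pair $(H,u)$ with $u\neq0$ belongs to a pencil. We conclude that $v-P_{X_H}(v)$ is $Q$-orthogonal to $X_H$ for all $v\in\mathbb R^p$ and $H\in\mathcal H$.

**Step 7: The form is positive definite.** Every nonzero vector orthogonal to $X_0$ equals $b_0$ for a pencil through $H=0$. It suffices to show that $Q(b_0)>0$.

Suppose that $Q(b_0)=0$. Then $b_0$ is orthogonal to all of $W=X_0+\mathbb Rb_0$. By Step 6, $P_Xb_0=0$ for every hyperplane $X\subset W$ near $X_0$. The line $\mathbb Rb_0$ is then invariant, which contradicts Step 2.

Suppose that $Q(b_0)<0$. Then $Q(b_\theta)<0$ for small $\theta\ne0$. By Pythagoras' identity, the round trip $S=P_0P_\theta$ satisfies $Q(Sv)>Q(v)$ for all $v\in X_0\setminus X_\theta$. By Step 4, however, either $S=I$, or $S$ has an eigenvector in $X_0\setminus X_\theta$ with eigenvalue $1-\varepsilon\in(0,1)$. Both cases give a contradiction.

**Step 8: From local to global.** Each $X_0\in\mathcal U$ now has a neighborhood on which all $P_X$ are orthogonal projections for one positive definite form. By Lemma 4, the forms of overlapping neighborhoods are proportional. Since $\mathcal U$ is connected, one form $Q$ serves on all of $\mathcal U$.

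Given any $A\in\mathcal A$, change the selection at the single subspace $\ker A$ so that $A$ is selected. By Lemma 4, the new form is proportional to $Q$. Hence $f(A,r)$ is the solution of $A\Delta=r$ that is $Q$-orthogonal to $\ker A$. This is (3) with $M=Q^{-1}$.

A non-forgetting rule neither stalls nor diverges, and the converse statement was shown in Section II-E. ∎

### C. Proof of Corollary 1

The mean $\bar f=\mathbb Ef$ is a rule. Suppose that it is not a projection rule. Appendix B then produces a list and a $w^*$ on which $\bar f$ stalls or diverges. Either all kernels and the initial error lie in one $(m+1)$-dimensional subspace, or the list is a closed path and the initial error lies in its base subspace.

In both cases, before each task, every realization of the error lies in a deterministic $(m+1)$-dimensional subspace containing the kernel of that task. On this subspace the random update is a linear map, independent of the error. The mean error therefore follows the rule $\bar f$. By Jensen's inequality, $\mathbb EF_j$ is at least the forgetting of $\bar f$, which does not tend to zero. ∎

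### D. Proof of Lemma 1

We use the trace inner product on symmetric matrices and write $\eta\circ\alpha=(\eta\alpha^\top+\alpha\eta^\top)/2$. For $0\le i\le L$, let $\mathcal S_i$ and $\mathcal T_i$ be the spans of the gradients of the first $i$ messages with respect to $G_1$ and $G_2$, respectively. Put
$$a_i=\dim\{\eta:\eta\circ\alpha\in\mathcal S_i\},\qquad b_i=\dim\{\eta:\eta\circ\alpha\in\mathcal T_i\}.$$

A continuous matrix-valued function has constant rank on some nonempty open subset of any nonempty open set. Moreover,
$$a_i=n+\dim\mathcal S_i-\dim(\mathcal S_i+\mathbb R^n\circ\alpha),$$
and similarly for $b_i$. We can therefore shrink $\Omega_1\times\Omega_2$ so that, for every $i$, the numbers $a_i$, $b_i$ and the rank of the differential of the first $i$ messages are constant. Fix an input $(G_1,G_2)$.

By induction on $i$, the inputs that produce the same first $i$ messages form a product set $\Omega_{1,i}\times\Omega_{2,i}$. By the constant rank theorem, this set is a $C^1$ manifold whose tangent space is the kernel of the differential.

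A curve in a product set stays in it when either component is frozen. The tangent space is therefore $\mathcal S_i^\perp\times\mathcal T_i^\perp$. Here $\mathcal S_i^\perp$ is the set of velocities of curves in $\Omega_{1,i}$ through $G_1$, and similarly for $\mathcal T_i^\perp$. This has three consequences.

1. The sum $\dim\mathcal S_i+\dim\mathcal T_i$ is the rank of the differential, so it grows by at most one per message. In particular, the nondecreasing sequences $a_i$ and $b_i$ never increase at the same step.
2. The space $\mathcal S_i$ does not change when $G_2$ is replaced by any $G_2'\in\Omega_{2,i}$.
3. The vectors $(G_1+G_2')^{-1}r$, $G_2'\in\Omega_{2,i}$, span a space of dimension at least $n-b_i$.

To see the third statement, note that the span contains the derivatives $-(G_1+G_2)^{-1}V\alpha$ for all $V\in\mathcal T_i^\perp$. The space $\{V\alpha:V\in\mathcal T_i^\perp\}$ has annihilator $\{\eta:\eta\circ\alpha\in\mathcal T_i\}$, so its dimension is $n-b_i$.

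Since $\alpha\ne0$, we have $a_0=b_0=0$. At $i=L$ the messages determine $\alpha$, so these derivatives vanish and $b_L=n$. By symmetry, $a_L=n$.

For $l=1,\dots,n$, let $i(l)$ be the last index with $b_i\le n-l$. By statement 3, we can successively choose linearly independent vectors
$$\alpha_l=(G_1+G_2^{(l)})^{-1}r,\qquad G_2^{(l)}\in\Omega_{2,i(l)} .$$
By statement 2 and the constancy of $a_i$, there is a subspace $\Xi_l$ of dimension $a_{i(l)}$ with
$$\Xi_l\circ\alpha_l\subset\mathcal S_{i(l)}\subset\mathcal S_L .$$

Let $Z_l=\mathrm{span}(\alpha_1,\dots,\alpha_{l-1})$. The quadratic forms in $\Xi_j\circ\alpha_j$, $j<l$, vanish on $Z_l^\perp$. Since $\alpha_l\notin Z_l$, the form $\eta\circ\alpha_l$ vanishes on $Z_l^\perp$ only if $\eta\in Z_l$. So $\Xi_l\circ\alpha_l$ adds at least $a_{i(l)}-l+1$ new dimensions, and
$$\dim\mathcal S_L\ge\sum_{l=1}^n\max\{a_{i(l)}-l+1,\,0\}.$$

Put $b=n+1-l$. The right side counts the pairs $(a,b)\in\{1,\dots,n\}^2$ with $a+b\ge n+1$ for which $a_i$ reaches $a$ strictly before $b_i$ reaches $b$. By symmetry, $\dim\mathcal T_L$ is at least the number of such pairs for which the order is reversed.

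By statement 1 there are no ties, so each of the $n(n+1)/2$ pairs is counted once. Hence $L\ge\dim\mathcal S_L+\dim\mathcal T_L\ge n(n+1)/2$. ∎

### E. Proof of Theorem 2

For the upper bound, each node sends its Gram matrix $A_{[k]}A_{[k]}^\top$, receives $\alpha=(AA^\top)^{-1}r$, and outputs $A_{[k]}^\top\alpha$. This computes $f_I$ at cost $n(n+1)/2+n$.

For the lower bound, Theorem 1 shows that the rule is $f_M$ for some $M$. Fix the residual $r$ and the open set from the definition of regularity. Regard node $k$ as party 1 and the rest of the network as party 2, and partition all matrices accordingly. Let $L$ be the cost at node $k$.

With $Q=M^{-1}$ and $\alpha=(AMA^\top)^{-1}r$, the output $\Delta$ satisfies
$$Q_{11}\Delta_1+Q_{12}\Delta_2=A_1^\top\alpha .$$
Shrink the open set so that $n$ fixed columns of $A_1$ are linearly independent. Let party 2 send the corresponding $n$ entries of $Q_{12}\Delta_2$. Party 1 can then compute $\alpha$ and send it back. These additional messages are smooth in $A$. We obtain $L+2n$ messages that determine $\alpha$.

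Choose $U_1,U_2\in\mathbb R^{p\times n}$ of rank $n$, supported on the coordinates of the respective parties, with $U_1^\top MU_2=0$. This is possible because party 2 has at least $2n$ coordinates. Choose $A^\circ$ in the open set such that $C_i=A^\circ MU_i$ is invertible for $i=1,2$, which holds generically.

Restrict the inputs to $A=A^\circ+E_1U_1^\top+E_2U_2^\top$ with small $E_i\in\mathbb R^{n\times n}$. The data of party $i$ depend only on $E_i$, and
$$AMA^\top=A^\circ MA^{\circ\top}+\Gamma_1(E_1)+\Gamma_2(E_2),$$
$$\Gamma_i(E)=EC_i^\top+C_iE^\top+EU_i^\top MU_iE^\top .$$
The derivative of $\Gamma_i$ at zero maps onto the symmetric matrices, so $\Gamma_i$ has a smooth local right inverse.

We thus obtain a protocol as in Lemma 1 for $G_1=A^\circ MA^{\circ\top}+\Gamma_1$ and $G_2=\Gamma_2$. Therefore $L+2n\ge n(n+1)/2$. ∎

### F. Proof of Theorem 3

Since $\|R\|\le1/2$, we have $G^{-1}=\varphi(G)\sum_{j\ge0}R^j$. Hence $\mathbb E\hat\alpha=G^{-1}r$ and $\mathbb E\rho=0$. Moreover,
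$$\rho=R^Jr-2^{\nu+1}(I-R)R^{J+\nu}r,\qquad\text{so}\qquad\|\rho\|\le4\cdot2^{-J}\|r\| .$$
The algorithm uses $O((J+\nu)\sqrt\kappa)$ products with $G$, and $\mathbb E\nu=1$. This gives the bound on the rounds.

The update $\Delta=A^\top\hat\alpha+\bar A\rho$ satisfies $A\Delta=G\hat\alpha+\rho=r$, so the task is fitted. We can write
$$\Delta=A^+r+\xi,\qquad \xi=(\bar A-A^+)\rho .$$
The vector $\xi$ has mean zero and is the orthogonal projection of $\bar A\rho$ onto $\ker A$. On $\mathcal A_\kappa$ we have $\|\bar A\rho\|^2\le\kappa\|\rho\|^2$ and $\|r\|\le\|A^+r\|$. The choice of $J$ then gives
$$\|\xi\|\le\tfrac12\|A^+r\|,\qquad\|\Delta\|^2\le\tfrac54\|A^+r\|^2 .$$

For the current error $v$ we have $r=-Av$, so $v+A^+r$ is the orthogonal projection of $v$ onto $\ker A$. Conditionally on $v$,
$$\mathbb E\|v+\Delta\|^2=\|v\|^2-\|A^+r\|^2+\mathbb E\|\xi\|^2\le\|v\|^2-\tfrac35\,\mathbb E\|\Delta\|^2 .$$
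The mean squared error is therefore nonincreasing, and $\sum_t\mathbb E\|\Delta_t\|^2\le\frac53\|w^*\|^2$.

Each task of a list is fitted during pass $j$. Its residual at the end of the pass is caused only by the later updates of that pass. Since $\|A_t\|\le1$, the Cauchy–Schwarz inequality gives
$$F_j\le T\sum_{t=(j-1)T+1}^{jT}\|\Delta_t\|^2 .$$
Summing over $j$ and taking expectations proves the bound. In particular, $\sum_jF_j$ is finite almost surely. ∎
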